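\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwComment{Comment}{$\triangleright$\ }{}
\SetKwInOut{Input}{Input}
\DontPrintSemicolon

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\ftr}{\tilde f_{\mathrm{tr}}}
\newcommand{\hg}{\widehat g}
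\newcommand{\hG}{\widehat G}
\DeclareMathOperator*{\avg}{avg}

\title{Submodular Optimization under Noise and General Constraints:\\ Noise Only Caps the Ratio at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider submodular maximization when the value of each set is multiplied by independent, persistent noise. Guarantees in this model have been limited to cardinality constraints and single matroids. We determine the cost of noise for every class of downward-closed constraints that is closed under contraction and contains the constraints ``choose one element'': if the best polynomial-time ratio with an exact oracle is $\alpha$, then the best ratio under noise is exactly $\min\{\alpha,\frac12\}$. The algorithm is a black-box reduction. It succeeds with high probability, covers monotone and non-monotone objectives, and assumes neither large rank nor robustness of the noiseless algorithm.

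For monotone objectives, we obtain the optimal ratio $\frac12$ for matroids of unrestricted rank and the ratio $\frac1P$ for intersections of $P\ge2$ matroids. For a knapsack whose items cost at most a fraction $c$ of the budget, the optimal ratio is $1-\frac1e$ if $c\le\frac13$, $\frac35$ if $\frac13<c\le\frac12$, and $\frac12$ if $c>\frac12$. These results answer questions of Huang, Wang, Yang and Zhou.
\end{abstract}

\section{Introduction}

A planner who places sensors has a budget, an advertiser must respect quotas on several kinds of resources, and a summary must fit a length limit while representing different sources. Each of these tasks asks for a feasible set that maximizes a \emph{submodular} function $f:2^N\to\mathbb{R}_{\ge0}$. Good algorithms are known for many notions of feasibility. For monotone $f$, the ratio $1-1/e$ is achievable under a matroid~\cite{CCPV} or a knapsack~\cite{Svi}, and $1/(P+\eps)$ is achievable under $P\ge2$ matroids~\cite{LSV}.

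These algorithms evaluate $f$ exactly. Hassidim and Singer~\cite{HS17} proposed a model in which a query for $S$ returns $\tf(S)=\xi_Sf(S)$, with i.i.d.\ multipliers $\xi_S$ that are drawn once. Repeating a query is therefore useless. They recovered the ratio $1-1/e$ for cardinality constraints that allow at least two elements, and showed that $1/2$ is the limit when only one is allowed. A later paper~\cite{HS18} stated a ratio of $1/(P+1)$ for $P$ matroids, but Huang, Wang, Yang and Zhou~\cite[Appendix A]{HWYZ} showed that its algorithm fails already for one matroid. Huang et al.\ then obtained $(1-1/e)/2-O(\eps)$ for one matroid of rank $\Omega(\eps^{-1}\log\eps^{-1})$. Bhawalkar, Cai, Feng, Liaw and Lin~\cite{BCFLL} removed the factor of two when the rank is $\Omega(\eps^{-1}\log^2(n/\eps))$, where $n=|N|$.

All of these methods average out the noise by adding random elements to the set being evaluated. If the constraint has room for the added elements, they join the solution at little cost. Otherwise one must choose between the solution and the added elements, and the resulting loss compounds with that of the approximation algorithm. This is the origin of the product $\frac12(1-1/e)$. Two questions remain, whose matroid and knapsack cases were raised in~\cite{HWYZ}:
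\begin{itemize}
\item What is achievable under noise beyond a single matroid, where one added element may conflict with much of the solution, or with all of it?
\item Must the loss caused by noise compound with the loss caused by limited computation?
\end{itemize}

\subsection{Our contributions}

We show that the two losses do not compound, whatever the constraint.

\begin{theorem}[\textbf{Informal, see Theorems~\ref{thm:main}, \ref{thm:fast} and~\ref{thm:threshold}}]
Consider a class of downward-closed constraints that is closed under contraction. Any polynomial-time $\alpha$-approximation with an exact oracle yields, for every fixed $\eps>0$, a polynomial-time $(\min\{\alpha,\frac12\}-\eps)$-approximation under noise that succeeds with probability $1-o(1)$. This holds for monotone and for non-monotone objectives. If the class contains the rank-one cardinality constraints, its optimal ratio under noise is the minimum of $\frac12$ and its optimal noiseless ratio.
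\end{theorem}

Thus every constant noiseless guarantee of at most $1/2$ survives noise, including guarantees not yet discovered. For monotone objectives the reduction takes time $\mathrm{Poly}(n,1/\eps)$. The cap rises above $1/2$ when part of a solution can always be kept next to a new element, and this settles the knapsack problem for every bound on the item costs.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:knapsack}}]
For monotone objectives and a knapsack whose items cost at most a fraction $c$ of the budget, the optimal ratio under noise is $1-\frac1e$ for $c\le\frac13$, $\frac35$ for $\frac13<c\le\frac12$, and $\frac12$ for $c>\frac12$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Constraint & Exact oracle & Earlier, under noise & This paper\\
\midrule
Matroid, unrestricted rank & $1-1/e$ \cite{CCPV} & $(1-1/e)/2$ \cite{HWYZ}$^*$ & $1/2$ (optimal)\\
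$P\ge2$ matroids & $1/P$ \cite{LSV} & -- & $1/P$\\
Matroid and $O(1)$ knapsacks & $1-1/e$ \cite{CVZ} & -- & $1/2$ (optimal)\\
Knapsack & $1-1/e$ \cite{Svi} & -- & $1/2$ (optimal)\\
Knapsack, $c=1/2$ & $1-1/e$ \cite{Svi} & -- & $3/5$ (optimal)\\
Knapsack, $c=1/3$ & $1-1/e$ \cite{Svi} & -- & $1-1/e$ (optimal)\\
Matroid, non-monotone & $0.401$ \cite{BF} & $1/e$ \cite{BCFLL}$^*$ & $0.401$\\
\bottomrule
\end{tabular}
\caption{Some consequences, up to an arbitrarily small additive constant. Objectives are monotone except in the last row. Starred results need a lower bound on the rank. Improved noiseless ratios, such as that of~\cite{FW} for large $P$, transfer in the same way.}
\label{tab}
\end{table}

Table~\ref{tab} lists consequences. In particular, the guarantee $1/(P+1)$ stated in~\cite{HS18} is attainable after all, for every rank. The first row includes rank one, for which~\cite{HWYZ} note that no high-probability guarantee was known. The last row supplies two things left open in~\cite{BCFLL}: the ratio $0.401$ under noise, and a high-probability guarantee for non-monotone objectives.

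The main idea is to let the elements of good solutions smooth one another. We keep a pool of candidate elements and smooth $f$ with a random member $x$ of the pool. For each other member $e$, the noiseless algorithm finds a solution forced to contain $e$. We never try to insert $x$ into this solution. Its contribution is instead charged to $e$, which on average is worth as much, since both come from the same pool. This gives each candidate a score whose \emph{average} is a valid lower bound on the average solution value, although an individual score certifies nothing. Elements of an optimal solution score well against every pool. We repeatedly discard the lowest scores, so either the average becomes large or the pool shrinks to $O(\log n)$ elements around a near-optimal solution. In the first case noise has cost nothing. In the second case exhaustive search is affordable, and only the loss from noise remains.

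Two further tools make this a black-box, high-probability result. First, smoothing with one element is too inaccurate to simulate an exact oracle. We arrange for the error to decay with the size of the set, and then restore exact submodularity with a small concave correction (Section~\ref{sec:solve}). Second, we turn a good distribution into a good set by taking the largest noisy value in a held-out sample of \emph{random size} (Lemma~\ref{lem:select}).

\subsection{Related work}

Smoothing with one random element, and choosing the set of largest noisy value, come from~\cite{HS17,HS18,HWYZ}. Our list phase adapts the $k/(k+1)$-approximation of~\cite{HS17} for constant cardinality $k$. The closest reduction is that of~\cite{BCFLL}, which applies to matroids of large rank and to algorithms shown to be robust. Approximating a nearly submodular function by an exactly submodular one is studied in~\cite{CDK}. Discarding low-scoring candidates in rounds is familiar from bandit problems~\cite{EMM}, and guessing the most valuable elements of an optimum is a standard device~\cite{Svi}. For adversarial errors, which must be very small to be tolerable, see~\cite{Horel,Agg}.

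\section{The model}

We write $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. The symbol $\avg$ denotes a uniform average. A distribution has \emph{atoms at most $a$} if no outcome has probability above $a$.

\begin{definition}[\textbf{Submodular functions}]
A function $h:2^N\to\mathbb{R}_{\ge0}$ is submodular if $h(e\mid S)\ge h(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. It is monotone if all these marginals are nonnegative.
\end{definition}

\begin{definition}[\textbf{Constraints and contractions}]
A constraint is a downward-closed family $\I\subseteq2^N$ that contains all singletons. For $B\in\I$, the contraction $\I/B=\{T\subseteq N\setminus B:B\cup T\in\I\}$ is a constraint on $\{e\notin B:B+e\in\I\}$.
\end{definition}

As in~\cite{HWYZ}, infeasible elements are discarded and not counted in $n$. We assume a membership oracle for $\I$. Matroids, intersections of $P$ matroids, knapsacks, and their combinations all form classes closed under contraction.

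\begin{definition}[\textbf{$\alpha$-algorithm}]
An $\alpha$-algorithm for $\I$ is a randomized polynomial-time algorithm $\A$ that, given $B\in\I$ and an exact oracle for a nonnegative submodular $h$, returns $T\in\I/B$ with $\E h(T)\ge\alpha\max_{T'\in\I/B}h(T')$. When the objective is monotone, we require this only for monotone $h$ with $h(\varnothing)=0$.
\end{definition}

\begin{definition}[\textbf{$\gamma$-exchangeable constraints}]
A constraint is $\gamma$-exchangeable if there is a randomized polynomial-time rule that, given $S\in\I$ and $x\notin S$, returns $S'\subseteq S$ with $S'+x\in\I$ and $\PP[i\in S']\ge\gamma$ for all $i\in S$. Every constraint is $0$-exchangeable, by the rule $S'=\varnothing$.
\end{definition}

\paragraph{Noisy value oracle.} We allow any sub-exponential noise, as in~\cite{BCFLL}. This includes the nonnegative generalized exponential tail distributions of~\cite{HS17,HS18,HWYZ}; see~\cite[Section 4.1]{HWYZ}.

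\begin{definition}[\textbf{Noisy value oracle}]
A noisy oracle with parameter $\kappa$ returns $\tf(S)=\xi_Sf(S)$ for any $S\subseteq N$. The multipliers $\xi_S\ge0$ are drawn once, i.i.d.\ from a distribution with $\E\xi=1$ and $\E e^{\xi/\kappa}\le2$. The algorithm knows $\kappa$, but not the distribution.
\end{definition}

\begin{problem}[\textbf{Submodular maximization under noise and a general constraint}]\label{prob}
Given a constraint $\I$ and a noisy oracle for a nonnegative submodular $f$ with $f(\varnothing)=0$, find $S\in\I$ whose value approximates $\OPT=\max_{S\in\I}f(S)$.
\end{problem}

Throughout, $\kappa$ and $\eps\in(0,1/30]$ are fixed and $n$ is sufficiently large in terms of them. Our algorithms are invariant under scaling $f$, so in Sections~\ref{sec:solve} and~\ref{sec:main} we normalize $\OPT=1$. Subadditivity then gives
\begin{equation}\label{eq:size}
f(B\cup T)\le1+|T|\qquad\text{for all }B\in\I,\ T\subseteq N.
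\end{equation}
We use three standard facts.

\begin{fact}[\textbf{Adding a random set}~{\cite[Lemma 2.2]{BFNS}}]\label{fact:add}
If $h$ is nonnegative and submodular, and a random set $R$ contains each element with probability at most $p$, then $\E h(R)\ge(1-p)h(\varnothing)$.
\end{fact}

\begin{fact}[\textbf{Chain weights}]\label{fact:chain}
Let $h$ be submodular. Order a set $S$, and let $w_i$ be the marginal of $i\in S$ with respect to its predecessors. Then $h(A)\ge h(\varnothing)+w(A)$ for all $A\subseteq S$, with equality for $A=S$. Since $w_i\ge h(i\mid S-i)$, the weights are nonnegative if $h$ is monotone or if $S$ maximizes $h$ over a downward-closed family.
\end{fact}

\begin{fact}[\textbf{Averaging the noise}]\label{fact:avg}
Let $\tf$ have parameter at most $2\kappa$. Let $\nu$ be a fixed distribution on sets, with atoms at most $a$ and with $f\le F$ on its support. For an absolute constant $c_0>0$ and all $\lambda\in(0,1]$,
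\[
\PP\big[|\E_\nu\tf-\E_\nu f|>\lambda F\big]\le2\exp\big(-c_0\lambda^2/(\kappa^2a)\big).
\]
\end{fact}

Fact~\ref{fact:avg} is Bernstein's inequality~\cite[Theorem 2.8.2]{Ver} for the coefficients $\nu(S)f(S)$, whose maximum is at most $aF$ and whose squares sum to at most $aF^2$.

\section{Noiseless algorithms with approximate evaluation oracles to surrogate functions}\label{sec:solve}

This section shows how to run an arbitrary $\alpha$-algorithm on a surrogate that adds only one outside element. Let $T_\eps$ denote the random subset of $T$ that keeps each element independently with probability $1-\eps$.

\begin{definition}[\textbf{Smoothing surrogate function}]
Let $B\in\I$, $X\ne\varnothing$ and $Y$ be disjoint, and let $m\ge|X|+|Y|$. For $T\subseteq Y$, define
\[
g(T)=\avg_{x\in X}\E f\big((B\cup T_\eps)+x\big),\qquad g^*=\max\{g(T):T\subseteq Y,\ T\in\I/B\}.
\]
The estimate $\hg(T)$ is the average of $\tf((B\cup T_\eps)+x)$ over $\lceil64\kappa^2m^{11}/\eps^2\rceil$ independent samples of $(x,T_\eps)$. It is computed when first needed and then stored.
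\end{definition}

The function $g$ is an average of the functions $T\mapsto f((B\cup(T\cap R))+x)$, with $R=Y_\eps$. It is therefore nonnegative and submodular, and monotone if $f$ is. By~\eqref{eq:size}, $g^*\le2$.

\begin{algorithm}[ht]
\caption{Optimizing the surrogate ($\mathtt{Solve}(B,X,Y,m)$)}\label{alg:solve}
\For{each $\eta=2^i\,\hg(Y)$ with $i\in\mathbb{Z}$ and $2^{|i|}\le2m/\eps$}{
 Let $h_\eta(T)=\hg(T)+\eta\big(13-\frac{12}{|T|+1}\big)$ for $T\subseteq Y$\;
 Run $\A$ independently $\lceil3m/\eps\rceil$ times on $\I/B$ and $T\mapsto h_\eta(T\cap Y)$, subtracting $h_\eta(\varnothing)$ in the monotone case\;
 Discard runs that exceed the time bound of $\A$ or give no feasible output, and intersect the other outputs with $Y$\;
}
\Return the set of largest $\hg$-value among these outputs and $\varnothing$\;
\end{algorithm}

Put $\Gamma=C_0\kappa^2\eps^{-11}$, where $C_0$ is a sufficiently large absolute constant.

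\begin{theorem}[\textbf{Performance of Algorithm~\ref{alg:solve}}]\label{thm:solve}
Suppose the oracle has parameter at most $2\kappa$, $0<\delta\le1/2$, $|X|\ge\Gamma\ln(m/\delta)$ and $|Y|\ge1/\eps$. Algorithm~\ref{alg:solve} takes time $\mathrm{Poly}(n,m,1/\eps)$. With probability at least $1-\delta/m^4$, we have $|\hg-g|\le\eps$ on all subsets of $Y$, and the output $T\in\I/B$ satisfies
\[
g(T)\ge\alpha g^*-31\eps,\qquad\text{and, if $f$ is monotone,}\qquad g(T)\ge\alpha g^*+(1-\alpha)g(\varnothing)-31\eps .
\]
\end{theorem}

The set $X$ may have only logarithmic size, so the error on small sets need not be inverse polynomial in $m$. What matters is that the error decays as the set grows.

\begin{lemma}[\textbf{Decaying error}]\label{lem:decay}
Under these assumptions, with probability at least $1-8(\delta/m)^{10}$, every $T\subseteq Y$ satisfies $|\hg(T)-g(T)|\le\eps/(|T|+1)^3$.
\end{lemma}

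\begin{proof}
Define $\tilde g$ like $g$, with $\tf$ in place of $f$. Fix $T$ of size $t$. The distribution of $(B\cup T_\eps)+x$ has atoms at most $e^{-\eps t}/|X|$, and $f\le2(t+1)$ on its support by~\eqref{eq:size}. Fact~\ref{fact:avg} with $\lambda=\eps/(4(t+1)^4)$ gives
\[
\PP\left[|\tilde g(T)-g(T)|>\frac{\eps}{2(t+1)^3}\right]
\le2\exp\left(-\frac{c_0\eps^2|X|e^{\eps t}}{16\kappa^2(t+1)^8}\right)\le2(\delta/m)^{10(t+1)}.
\]
The last step uses $e^{\eps t}\ge(1+\eps t/9)^9\ge(\eps/9)^9(t+1)^9$ and the choice of $\Gamma$. There are at most $m^t$ sets of size $t$, so these events have total probability at most $4(\delta/m)^{10}$.

For the sampling error, regard the samples for all $T$ as drawn in advance. At most $2^m$ multipliers are involved, and each exceeds $2\kappa m$ with probability at most $2e^{-2m}$. If none does, all sampled values lie in $[0,4\kappa m^2]$. Conditionally on the multipliers, Hoeffding's inequality then gives $|\hg(T)-\tilde g(T)|\le\eps/(2m^3)$, except with probability $2e^{-2m}$ for each $T$. These two kinds of failure have total probability at most $4e^{-m}\le4(\delta/m)^{10}$, because $m\ge|X|\ge10\ln(m/\delta)$. Since $|T|+1\le m$, the lemma follows.
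\end{proof}

\begin{lemma}[\textbf{Restoring submodularity}]\label{lem:repair}
Suppose $|\hg(T)-g(T)|\le\eta/(|T|+1)^3$ for all $T\subseteq Y$. Then $h_\eta$ is submodular, it is monotone if $g$ is, and $g\le h_\eta\le g+14\eta$.
\end{lemma}

\begin{proof}
The correction term lies in $[\eta,13\eta]$, which gives the last claim. For $|T|=t$ and distinct $i,j\notin T$,
\[
h_\eta(T+i)+h_\eta(T+j)-h_\eta(T)-h_\eta(T+i+j)\ge\frac{24\eta}{(t+1)(t+2)(t+3)}-\frac{4\eta}{(t+1)^3}\ge0,
\]
since $(t+2)(t+3)\le6(t+1)^2$. If $g$ is monotone, then $h_\eta(i\mid T)\ge\frac{12\eta}{(t+1)(t+2)}-\frac{2\eta}{(t+1)^3}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
The running time is immediate. Assume the event of Lemma~\ref{lem:decay}. If $g^*<2\eps$, both guarantees are trivial. Otherwise let $T^*$ attain $g^*$. Fact~\ref{fact:add}, applied to the random set $(Y\setminus T^*)_\eps$, gives $g(Y)\ge\eps g^*\ge2\eps^2$. As $|Y|\ge1/\eps$, we get $\eps^2\le\hg(Y)\le2m$. Some tested value of $\eta$ therefore lies in $[\eps,2\eps]$.

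For this $\eta$, Lemma~\ref{lem:repair} shows that $\A$ receives a legal input, and that $g\le h_\eta\le g+28\eps$. Let $\theta=\alpha g^*$, or $\theta=\alpha g^*+(1-\alpha)g(\varnothing)$ in the monotone case. Each output $T'$ satisfies $\E h_\eta(T')\ge\theta$ and $0\le h_\eta(T')\le3$. Thus $h_\eta(T')\ge\theta-\eps$ with probability at least $\eps/3$. Except with probability $e^{-m}$, some output has $g(T')\ge\theta-29\eps$. Choosing by $\hg$ loses at most a further $2\eps$. The total failure probability is at most $9(\delta/m)^{10}\le\delta/m^4$.
\end{proof}

\section{Our algorithm and main theorems for general constraints}\label{sec:main}

\begin{theorem}[\textbf{Algorithmic results for general constraints}]\label{thm:main}
Suppose $\I$ has an $\alpha$-algorithm. There is an algorithm for Problem~\ref{prob}, polynomial-time for fixed $\eps$ and $\kappa$, that with probability $1-o(1)$ returns $S\in\I$ with $f(S)\ge(\beta-55\eps)\OPT$, where
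\begin{enumerate}
\item[(a)] $\beta=\min\{\alpha,\frac12\}$ in general;
\item[(b)] $\beta=\min\{\alpha,\frac1{2-\gamma}\}$ if $f$ is monotone and $\I$ is $\gamma$-exchangeable;
\item[(c)] $\beta=\alpha$ if some optimal solution has at least $C\ln n$ elements, for a constant $C=C(\eps,\kappa)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Faster algorithm for monotone objectives}]\label{thm:fast}
For monotone $f$, guarantee (a) can be obtained in time $\mathrm{Poly}(n,1/\eps)$, calling $\A$ only on contractions by a single element.
\end{theorem}

Both theorems come from one algorithm, run in a \emph{general mode} or a \emph{fast mode}. Except in part (b), it uses $\gamma=0$ and the rule $S'=\varnothing$.

\subsection{Useful notations and useful facts for Theorems~\ref{thm:main} and~\ref{thm:fast}}

The algorithm labels each subset of $N$ as \emph{held out} independently with probability $1/2$, generating labels when they are needed. Let $\HH$ be the family of held-out sets. Until its last step it uses only the \emph{training oracle}
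\[
\ftr(S)=2\tf(S)\cdot\mathbf 1[S\notin\HH].
\]
This is a noisy oracle with parameter $2\kappa$, so Fact~\ref{fact:avg} and Theorem~\ref{thm:solve} apply to it.

\begin{definition}[\textbf{Records}]
A record is a pair $(\mu,v)$ consisting of an efficiently samplable distribution $\mu$ on $\I$ and a number $v$, its \emph{certificate}. It is \emph{sound} if either $\mu$ is a point mass on a set of value at least $v-5\eps$, or
\[
\mu\text{ has atoms at most }\frac{2}{\eps\log_2n},\qquad\mu(\HH)\ge\frac13,\qquad\E_\mu[f\mid\HH]\ge v-5\eps .
\]
\end{definition}

\begin{lemma}[\textbf{Held-out sets are representative}]\label{lem:hold}
Fix a distribution $\mu$ on $\I$ with atoms at most $a$. With probability at least $1-4\exp(-\eps^2/(13a))$ over the labels on its support, $\mu(\HH)\ge1/3$ and $\E_\mu[f\mid\HH]\ge\E_\mu f-\eps$.
\end{lemma}

\begin{proof}
We have $\sum_S\mu(S)^2\le a$ and $0\le f\le1$ on $\I$. By Hoeffding's inequality, with the stated probability $\mu(\HH)$ is within $\eps/5$ of $1/2$ and $\sum_{S\in\HH}\mu(S)f(S)$ is within $\eps/5$ of $\frac12\E_\mu f$. Dividing gives the claim.
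\end{proof}

\begin{lemma}[\textbf{Selection from a spread distribution}]\label{lem:select}
Let $\mu$ be a distribution on $\I$ with atoms at most $1/L$, independent of the multipliers on its support. There is a procedure $\mathtt{Select}(\mu,L)$ that uses $O(L)$ samples and queries to $\tf$, and returns a set $S$ with $f(S)\ge\E_\mu f-2\eps$ with probability $1-o(1)$ as $L\to\infty$. The rate depends only on $\eps$ and $\kappa$.
\end{lemma}

\begin{proof}
Put $U=\lfloor\frac14\log_2L\rfloor$ and $b=\lceil\log_2U\rceil$. The procedure chooses $u$ uniformly from $\{2b,\dots,2b+U-1\}$, draws $2^u$ sets from $\mu$, and returns one of largest noisy value. Two draws coincide with probability at most $4^u/L\le16U^4/\sqrt L=o(1)$. We may therefore analyze the experiment in which every draw has its own independent multiplier.

Let $q_i=\sup\{t:\PP[\xi\ge t]\ge2^{-i}\}$. This sequence is nondecreasing, and
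\[
\PP[\xi>q_i]\le2^{-i}\le\PP[\xi\ge q_i].
\]
Markov's inequality gives $q_i\le\kappa(i+1)$. Since $\E\xi^2\le2\kappa^2$, the Paley--Zygmund inequality gives $\PP[\xi\ge1/2]\ge1/(8\kappa^2)$, so $q_b\ge1/2$ for large $L$. Each increment $\ln(q_{i+1}/q_i)$ occurs at most $2b$ times in the following sum, and hence
\[
\sum_{u=2b}^{2b+U-1}\ln\frac{q_{u+b}}{q_{u-b}}\le2b\ln\frac{q_{3b+U}}{q_b}=O(\log^2U).
\]
Thus, with probability $1-o(1)$, the chosen $u$ satisfies $q_{u+b}\le(1+\eps)q_{u-b}$. Fix such a $u$.

Let $z=\E_\mu f-\eps$, which we may assume positive. As $f\le1$ on $\I$, a draw has value at least $z$ with probability at least $\eps$. Except with probability $\exp(-\eps2^b)$, some draw has value at least $z$ and multiplier at least $q_{u-b}$. Except with probability $2^{-b}$, no draw has multiplier above $q_{u+b}$. When both events hold, the winner has value at least $zq_{u-b}/q_{u+b}\ge z/(1+\eps)\ge z-\eps$.
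\end{proof}

\subsection{Algorithm for Theorems~\ref{thm:main} and~\ref{thm:fast}}

Algorithm~\ref{alg:elim} is the elimination procedure, and Algorithm~\ref{alg:main} is the complete algorithm. The two modes differ only in the following choices.
\[
\begin{array}{lll}
\toprule
 & \text{general mode} & \text{fast mode}\\
\midrule
\text{guess size }k & \lceil1/\eps\rceil & 0\\
\text{failure parameter }\delta & (n+1)^{-k-2} & (\log_2n)^{-2}\\
\text{final pool size }m_0 & \lceil8\Gamma(k+4)\eps^{-2}\ln n\rceil & \lceil\log_2n\rceil\\
\text{score }\sigma(e) & \hg_e(T_e)-\hg_e(\varnothing)+\widehat a & \hg_e(T_e)-\frac12\hg_e(\varnothing)\\
\bottomrule
\end{array}
\]
Let $s(m)=\lceil\Gamma\ln(m/\delta)\rceil$. In both modes, for large $n$,
\begin{equation}\label{eq:m0}
m_0\ge\log_2n\qquad\text{and}\qquad s(m_0)\le\eps^2m_0/8.
\end{equation}

\begin{algorithm}[ht]
\caption{Candidate elimination ($\mathtt{Eliminate}(K,Z)$)}\label{alg:elim}
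\Input{disjoint sets $K\in\I$ and $Z\subseteq N$, and the training oracle $\ftr$}
$C\leftarrow\{e\in N\setminus(K\cup Z):K+e\in\I\}$\;
\While{$m:=|C|>m_0$}{
 Choose a uniformly random $X\subseteq C$ of size $s(m)$, and let $Y\leftarrow C\setminus X$\;
 $\widehat a\leftarrow\avg_{x\in X}\ftr(K+x)$\;
 \For{each $e\in Y$}{
  $T_e\leftarrow\mathtt{Solve}(K+e,X,Y-e,m)$; write $g_e,\hg_e$ for its surrogate and estimate\;
  Compute the score $\sigma(e)$\;
 }
 Let $\mu$ be the law of $(K+e)\cup(T_e)_\eps$ for uniform $e\in Y$\;
 Create the record $(\mu,\avg_{e\in Y}\sigma(e))$\;
 $C\leftarrow Y$ without its $\lceil\eps|Y|\rceil$ elements of lowest score\label{line:drop}\;
}
\Return the records and the final pool $C$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Noisy submodular maximization under a general constraint}\label{alg:main}
Choose a uniformly random $Z\subseteq N$ of size $\lceil\sqrt n\rceil$, and let $\LL\leftarrow\{\varnothing\}$\;
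\For(\Comment*[f]{Elimination phase}){each feasible $K\subseteq N\setminus Z$ with $|K|\le k$}{
 Run $\mathtt{Eliminate}(K,Z)$ $\lceil\log_2n\rceil$ times with independent coins, keeping all records\;
 For each final pool $C$, add to $\LL$ all feasible sets $K\cup T$ with $T\subseteq C$\;
}
Choose $S^*\in\LL$ maximizing $\hG(S):=\avg_{x\in Z}\ftr(S+x)$\Comment*[r]{List phase}
For $S\in\LL$, let $\nu_S$ be the law of $S'+x$, with $x\in Z$ uniform and $S'$ given by the exchange rule\;
Create the records $\big(\text{point mass on }S^*,\ \hG(S^*)-\hG(\varnothing)\big)$ and $\big(\nu_{S^*},\ \gamma\hG(S^*)+(1-\gamma)\hG(\varnothing)\big)$\;
Let $(\mu,v)$ be a record with the largest certificate\Comment*[r]{Selection phase}
\lIf{$\mu$ is a point mass}{\Return its set}
\Return $\mathtt{Select}\big(\mu(\cdot\mid\HH),\ \frac{\eps}{6}\log_2n\big)$, using the original oracle $\tf$\;
\end{algorithm}

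Samples from $\mu(\cdot\mid\HH)$ are obtained by rejection. If a sample takes more than $n$ trials, the algorithm returns $\varnothing$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fast}}

\paragraph{Running time and query complexity of Algorithm~\ref{alg:main}.}
There are at most $(n+1)^k\lceil\log_2n\rceil$ runs of Algorithm~\ref{alg:elim}. Each has $O(\eps^{-1}\log n)$ rounds, makes at most $n$ calls to $\mathtt{Solve}$ per round, and leads to the enumeration of at most $2^{m_0}$ sets. This is polynomial for fixed $\eps$ and $\kappa$. In fast mode $k=0$ and $2^{m_0}\le2n$, so the total is $\mathrm{Poly}(n,1/\eps)$.

\paragraph{Approximation ratio and success probability of Algorithm~\ref{alg:main}.}
We show that all records are sound and that one has a large certificate. For a run of Algorithm~\ref{alg:elim}, let $D$ be the union of its smoothing sets $X$.

\begin{lemma}[\textbf{Few elements are spent on smoothing}]\label{lem:spent}
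In every round, $|X|\le m/2$. Conditionally on $Z$ and on all labels and multipliers, each element belongs to $D$ with probability at most $\eps/2$.
\end{lemma}

\begin{proof}
The function $\ln(m/\delta)/\sqrt m$ decreases for $m\ge8$. For $m\ge m_0$, it follows that $s(m)\le2s(m_0)\sqrt{m/m_0}$, and~\eqref{eq:m0} gives
\[
s(m)/m\le(\eps^2/4)\sqrt{m_0/m}.
\]
This proves the first claim. The pool sizes depend only on the initial size, and shrink by a factor of at least $1/(1-\eps)$ per round. Summing over rounds bounds the probability by $(\eps^2/4)\sum_{i\ge0}(1-\eps)^{i/2}\le\eps/2$.
\end{proof}

In a given round, put $a_X=\avg_{x\in X}f(K+x)$ and $a_Y=\avg_{e\in Y}f(K+e)$. Call a run \emph{accurate} if, in every round, all calls to $\mathtt{Solve}$ satisfy the conclusion of Theorem~\ref{thm:solve}, $|\widehat a-a_X|\le\eps$, and the record is sound.

\begin{lemma}[\textbf{Soundness of the elimination phase}]\label{lem:sound}
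For any $K$ and $Z$, a run of Algorithm~\ref{alg:elim} is accurate with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We consider the run on its own, without conditioning on other runs. Every query of a round meets that round's set $X$, and $X$ then leaves the pool. Conditionally on the earlier rounds, the labels and multipliers of all subsets of $K\cup C$ therefore still have their original independent laws. Likewise, after the current round, this holds for all subsets of $K\cup Y$, which include the support of $\mu$.

By Lemma~\ref{lem:spent}, $|Y|\ge m/2$. A set with $t$ elements outside $K$ can arise from at most $t$ choices of $e$, so its $\mu$-probability is at most
\[
\frac{t(1-\eps)^{t-1}}{|Y|}\le\frac1{\eps|Y|}\le\frac2{\eps m}\le\frac2{\eps\log_2n}.
\]
Since $m\ge|Y|\ge|X|\ge\Gamma\ln(m/\delta)$, each of the following fails with probability at most $\delta/m^4$:
\begin{itemize}
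\item the conclusion of Theorem~\ref{thm:solve} for any one $e\in Y$;
\item $|\widehat a-a_X|\le\eps$, by Fact~\ref{fact:avg};
\item $|a_X-a_Y|\le\eps$, by Hoeffding's inequality for sampling without replacement, because $0\le f(K+e)\le1$ on $C$ and $a_X-a_Y=\frac m{|Y|}\big(a_X-\avg_{e\in C}f(K+e)\big)$;
\item the conclusion of Lemma~\ref{lem:hold} for $\mu$.
\end{itemize}
Different rounds have different values of $m$, so the total failure probability is at most $\sum_{m>m_0}(m+3)\delta/m^4\le\delta$.

Assume none of these events fails. It remains to show that the certificate $v$ is at most $\E_\mu f+4\eps$. For $x\in X$, $e\in Y$ and $T\subseteq Y-e$, submodularity gives
\[
f((K+e)\cup T)\ge f((K+e+x)\cup T)-f(K+e+x)+f(K+e).
\]
Taking $T=(T_e)_\eps$ and averaging yields
\begin{equation}\label{eq:key}
\E_\mu f\ge\avg_{e\in Y}\big[g_e(T_e)-g_e(\varnothing)\big]+a_Y .
\end{equation}
In general mode, the three estimates in the score each have error at most $\eps$, and $a_X\le a_Y+\eps$. Hence~\eqref{eq:key} gives $v\le\E_\mu f+4\eps$. In fast mode $K=\varnothing$, and subadditivity gives
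\[
\tfrac12\avg_{e\in Y}g_e(\varnothing)\le\tfrac12(a_X+a_Y)\le a_Y+\eps/2 .
\]
Together with~\eqref{eq:key} and an estimation error of at most $3\eps/2$, this gives $v\le\E_\mu f+2\eps$.
\end{proof}

Fix an optimal solution $O$, chosen to have at least $C\ln n$ elements in part (c). Let $w\ge0$ be its chain weights from Fact~\ref{fact:chain}, so $w(O)=1$. In fast mode let $K^*=\varnothing$. In general mode, start from the empty set and add elements of $O\setminus Z$ for as long as one has marginal greater than $\eps$. The resulting set $K^*$ is feasible, so $|K^*|\le k$, and
\begin{equation}\label{eq:guess}
f(e\mid K^*)\le\eps\qquad\text{for all }e\in O\setminus(Z\cup K^*).
\end{equation}
Let $\alpha_0=\alpha$ in general mode and $\alpha_0=\min\{\alpha,1/2\}$ in fast mode.

\begin{lemma}[\textbf{A large certificate or a small pool}]\label{lem:dich}
Consider an accurate run with $K=K^*$, and let $O^\circ=O\setminus(Z\cup D)$. Either one of its certificates is at least $\alpha_0w(O^\circ)-44\eps$, or its final pool $C$ satisfies $K\subseteq O^\circ\subseteq K\cup C$.
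\end{lemma}

\begin{proof}
The initial pool contains $O\setminus(Z\cup K)$. If Line~\ref{line:drop} never discards an element of $O$ for its score, the second alternative holds. Otherwise consider the first round in which it does, and let $e\in O$ be such an element. In that round $T^\circ=O^\circ\setminus(K+e)$ is contained in $Y-e$, and $(K+e)\cup T^\circ\subseteq O$ is feasible. Facts~\ref{fact:add} and~\ref{fact:chain} give
\[
g_e^*\ge g_e(T^\circ)\ge\Big(1-\frac1{|X|}\Big)\E f\big((K+e)\cup T^\circ_\eps\big)\ge(1-\eps)^2w(O^\circ)\ge w(O^\circ)-2\eps .
\]
In general mode, submodularity and~\eqref{eq:guess} give $g_e(\varnothing)-a_X=\avg_{x\in X}f(e\mid K+x)\le\eps$. By Theorem~\ref{thm:solve},
\[
\sigma(e)\ge g_e(T_e)-4\eps\ge\alpha g_e^*-35\eps .
\]
In fast mode, $g_e^*\ge g_e(\varnothing)$ allows us to replace $\alpha$ by $\alpha_0$ in the monotone guarantee of Theorem~\ref{thm:solve}. Therefore
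\[
\sigma(e)\ge\alpha_0g_e^*+\big(\tfrac12-\alpha_0\big)g_e(\varnothing)-33\eps\ge\alpha_0g_e^*-33\eps .
\]
In both modes $\sigma(e)\ge\alpha_0w(O^\circ)-37\eps$. Since $e$ is discarded, fewer than $\eps|Y|$ elements have a smaller score. All scores lie in $[-3,4]$, so their average is at least $\sigma(e)-7\eps$.
\end{proof}

\begin{lemma}[\textbf{Approximation at the list phase}]\label{lem:list}
With probability $1-o(1)$, both records of the list phase are sound, and one of them has certificate at least $\frac1{2-\gamma}\max_{S\in\LL}f(S)-2\eps$.
\end{lemma}

\begin{proof}
Condition on $Z$ and on the elimination phase, which queries no set meeting $Z$. The list $\LL$ has polynomial size, and its members avoid $Z$. Put $G(S)=\avg_{x\in Z}f(S+x)$. Each $\nu_S$ is supported on sets meeting $Z$ and has atoms at most $1/|Z|\le n^{-1/2}$. By Fact~\ref{fact:avg}, Lemma~\ref{lem:hold} and a union bound, with probability $1-o(1)$ every $S\in\LL$ satisfies $|\hG(S)-G(S)|\le\eps$ and every $\nu_S$ satisfies the conclusion of Lemma~\ref{lem:hold}.

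Subadditivity gives $f(S^*)\ge G(S^*)-G(\varnothing)$, so the first record is sound. The second is sound because
\[
\E_{\nu_{S^*}}f\ge\gamma G(S^*)+(1-\gamma)G(\varnothing).
\]
For the rule $S'=\varnothing$ with $\gamma=0$ this is an equality. For monotone $f$ it follows from Fact~\ref{fact:chain}, applied to $A\mapsto f(A+x)$ on $S^*$.

The two certificates $v_1,v_2$ satisfy $(1-\gamma)v_1+v_2=\hG(S^*)$, so the larger is at least $\hG(S^*)/(2-\gamma)$. Finally, Fact~\ref{fact:add} gives $\hG(S^*)\ge G(S)-\eps\ge f(S)-2\eps$ for every $S\in\LL$.
\end{proof}

We now finish the proof. In both modes, $\delta$ times the number of runs is $o(1)$. Thus, with probability $1-o(1)$, every run is accurate and the conclusion of Lemma~\ref{lem:list} holds.

Give each $i\in O$ the weight $w'_i=w_i+1/|O|$, so that $w'(O)=2$. By Markov's inequality, $w'(O\cap Z)\le2\eps$ with probability $1-o(1)$. Conditionally on $Z$, the labels and the multipliers, the runs with $K=K^*$ are independent. By Lemma~\ref{lem:spent}, each has $w'(O\cap D)\le2\eps$ with probability at least $1/2$. Hence, with probability $1-o(1)$, one of them satisfies
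\[
w(O^\circ)\ge1-4\eps\qquad\text{and}\qquad|O^\circ|\ge(1-4\eps)|O|.
\]

Apply Lemma~\ref{lem:dich} to this run. The first alternative gives a certificate of at least $\alpha_0-48\eps$. In the second alternative $O^\circ\in\LL$ and $f(O^\circ)\ge w(O^\circ)$, so Lemma~\ref{lem:list} gives a certificate of at least $\frac1{2-\gamma}-6\eps$. The second alternative is impossible when $|O|\ge2(k+m_0)$, which determines the constant in part (c). In every case, the largest certificate is at least $\beta-48\eps$, and its record is sound.

If that record is a point mass, we are done. Otherwise, observe that the record was chosen using only the algorithm's coins, the labels, and the multipliers outside $\HH$. Conditionally on these, the multipliers on $\HH$ are still i.i.d. The distribution $\mu(\cdot\mid\HH)$ has atoms at most $6/(\eps\log_2n)$ and mean value at least $\beta-53\eps$. Rejection sampling fails with probability $o(1)$, since $\mu(\HH)\ge1/3$. By Lemma~\ref{lem:select}, the output has value at least $\beta-55\eps$ with probability $1-o(1)$. \qed

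\section{Our main theorems on optimal ratios}

Fix a class $\mathcal C$ of constraints, and consider either monotone or general nonnegative submodular objectives. Let $\alpha(\mathcal C)$ be the supremum of the expected ratios achievable in polynomial time with an exact oracle. Let $\tilde\alpha(\mathcal C)$ be the supremum of those $\rho$ such that, for every $\kappa$, some polynomial-time algorithm has expected ratio at least $\rho$ on all sufficiently large instances of Problem~\ref{prob}. The impossibility results below hold in expectation, and the matching algorithms succeed with high probability.

\subsection{Optimal ratios for classes closed under contraction}

\begin{theorem}[\textbf{The exact cost of noise}]\label{thm:threshold}
Suppose $\mathcal C$ is closed under contraction and contains the constraint $\{S:|S|\le1\}$ on arbitrarily large ground sets. Then $\tilde\alpha(\mathcal C)=\min\{\alpha(\mathcal C),\frac12\}$.
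\end{theorem}

The barrier of $1/2$ at rank one is due to Hassidim and Singer~\cite{HS17}. We include a proof for one fixed noise distribution. It uses the partition matroid of~\cite[Appendix A]{HWYZ}, and so also shows that Theorem~\ref{thm:fast} is optimal for matroids of each fixed rank.

\begin{lemma}[\textbf{The barrier of one half}]\label{lem:half}
Let the noise be exponential with mean $1$, and let $1\le r\le\frac12\log_2\ln n$. There is a matroid of rank $r$ on which no algorithm has expected ratio above $\frac12+o(1)$ for monotone objectives, even with unlimited queries. For $r=1$ it is $\{S:|S|\le1\}$.
\end{lemma}

\begin{proof}
Fix $Q\subseteq N$ of size $n-r+1$, and call $S$ feasible if $|S\cap Q|\le1$. For $o\in Q$, define
\[
f_o(S)=\min\{2,\ |S\cap Q|+\mathbf 1[o\in S]\},\qquad f_\bot(S)=\min\{2,\ |S\cap Q|\}.
\]
These functions are monotone and submodular. The optimum of $f_o$ is $2$, and feasible sets that omit $o$ have value at most $1$. The functions $f_o$ and $f_\bot$ differ only on the $q=2^{r-1}\le\sqrt{\ln n}$ sets with $S\cap Q=\{o\}$. On each of them the oracle returns $2\xi$ instead of $\xi$, and the likelihood ratio at an observed value $z$ is $e^{z/2}/2$.

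Put $t=(\ln n)/q\ge\sqrt{\ln n}$. Under $f_o$, one of these $q$ observations exceeds $t$ with probability at most $qe^{-t/2}=o(1)$. Otherwise their joint likelihood ratio is at most $e^{qt/2}=\sqrt n$. The output $S$ therefore satisfies
\[
\PP_{f_o}[o\in S]\le o(1)+\sqrt n\,\PP_{f_\bot}[o\in S].
\]
Since $\sum_{o\in Q}\PP_{f_\bot}[o\in S]\le1$, the right side is $o(1)$ for some $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By closure under contraction, a noiseless algorithm with ratio $\alpha$ on $\mathcal C$ is an $\alpha$-algorithm for each member of $\mathcal C$. Theorem~\ref{thm:main}(a) gives $\tilde\alpha\ge\min\{\alpha(\mathcal C),1/2\}$, and Lemma~\ref{lem:half} gives $\tilde\alpha\le1/2$.

It remains to show $\tilde\alpha\le\alpha(\mathcal C)$. Given an exact oracle for a nonnegative submodular $h$, reset its value at $\varnothing$ to zero, which preserves submodularity and monotonicity. Run a noisy algorithm with $\xi\equiv1$, and return whichever of its output and $\varnothing$ is better for $h$. Instances of bounded size are solved exhaustively.
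\end{proof}

\subsection{Optimal ratios for knapsack constraints}

For $c\in(0,1]$, let $\mathcal K_c$ be the class of knapsack constraints with budget $1$ and all costs at most $c$.

\begin{theorem}[\textbf{Knapsack constraints}]\label{thm:knapsack}
For monotone objectives,
\[
\tilde\alpha(\mathcal K_c)=\begin{cases}1-1/e,&0<c\le1/3,\\ 3/5,&1/3<c\le1/2,\\ 1/2,&1/2<c\le1.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Algorithms.} Contractions of knapsacks are knapsacks, so~\cite{Svi} provides a $(1-1/e)$-algorithm. Theorem~\ref{thm:main}(a) gives $1/2$ for every $c$.

If $c\le1/2$, order a feasible set and split it into its longest prefix of cost at most $1/2$, the next item, and the rest. Each of these possibly empty parts costs at most $1/2$, and so has room for any new item. Keeping a uniformly random part gives $\gamma=1/3$, and Theorem~\ref{thm:main}(b) yields $3/5$.

If $c\le1/3$, split a feasible set after its shortest prefix of cost at least $1/3$, or at its end if there is no such prefix. Both parts cost at most $2/3$. This gives $\gamma=1/2$ and the ratio $\min\{1-1/e,2/3\}=1-1/e$.

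\emph{Impossibility.} Every $\mathcal K_c$ contains all sufficiently large cardinality constraints, for which polynomially many exact queries cannot beat $1-1/e$ by a constant~\cite{NW,Von}. If $c>1/2$, giving every item cost $c$ produces the rank-one constraint, and Lemma~\ref{lem:half} applies.

Now let $c>1/3$, and fix an integer $\ell\ge3$. Give cost $1/3$ to the items of a set $W$ of size $\ell$, and cost $c$ to all other items. For a uniformly random triple $O\subseteq W$, define the monotone submodular function
\[
f_O(S)=|S\cap W|+2\min\Big\{1,\ |S\setminus W|+\tfrac13|S\cap O|\Big\}.
\]
A feasible set that contains an item outside $W$ contains at most one item of $W$, so it has value at most $3$. A feasible subset of $W$ has value at most $3+\frac23|S\cap O|$. The optimum is $f_O(O)=5$.

Let $\xi=1/p$ with probability $p=2^{-\ell}/\ell$, and $\xi=0$ otherwise. This distribution is bounded, has mean one, and does not depend on $n$. With probability at least $1-1/\ell$, all subsets of $W$ have multiplier zero. These are the only sets on which $f_O$ depends on $O$. Conditionally on this event, the output $S$ is therefore independent of $O$, and $\E|S\cap O|\le9/\ell$. For every $n$, the expected value of any algorithm is at most $3+6/\ell+5/\ell$. As $\ell$ is arbitrary, $\tilde\alpha(\mathcal K_c)\le3/5$.
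\end{proof}

\section{Discussions}

The optimal ratios are worst-case over noise distributions. The barrier of $1/2$ holds for the exponential distribution, whereas the barrier of $3/5$ uses a distribution that depends on how closely one approaches it. A particular distribution, such as one concentrated near $1$, may allow more.

Our guarantees are asymptotic. The polynomial running times are large, and in general mode the exponent depends on $\eps$ and $\kappa$. The failure probability is dominated by Lemma~\ref{lem:select}, whose proof gives $O((\log\log\log n)^2/\log\log n)$. Like the matroid algorithm of~\cite{HWYZ}, our algorithm may query infeasible sets.

\section{Conclusions}

For the classes of constraints in Theorem~\ref{thm:threshold}, persistent noise has exactly one effect on approximability: it caps the ratio at $1/2$. Finding their optimal ratios under noise is thereby reduced to the noiseless problem. It remains open whether non-monotone objectives admit such a reduction in time $\mathrm{Poly}(n,1/\eps)$, what can be achieved when only feasible sets may be queried, and whether the high-probability guarantee extends to noise with polynomial tails.

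\end{document}
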